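# Sharp Schatten-$q$ Perturbation Bounds for the Truncated SVD of an Arbitrary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of estimating a matrix $A$ of any rank by the rank-$r$ truncated SVD $\widehat A$ of $A+Z$. For every $q\ge 3/2$ we prove
$$\|\widehat A-A\|_q\le\|A-A_{\max(r)}\|_q+(2^q+1)^{1/q}\|Z_{\max(r)}\|_q ,$$
where $X_{\max(r)}$ is the best rank-$r$ approximation of $X$. Both coefficients are optimal. This closes the gap left by Luo, Han and Zhang for $2<q<\infty$ and answers their question about approximately low-rank matrices. In the nuclear norm, the optimal noise coefficient rises from $3$ to $1+4/\sqrt3$ once the rank assumption is dropped. This number is also the best constant valid for all unitarily invariant norms. We further extend their projection error bound to arbitrary matrices and show that the extension holds exactly when $q\ge2$.

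## 1 Introduction

Let $A$ and $B=A+Z$ be real or complex $m$-by-$n$ matrices, and fix $1\le r\le m\wedge n$. Write their singular value decompositions (SVD) as
$$A=[U\ U_\perp]\begin{bmatrix}\Sigma_1&0\\0&\Sigma_2\end{bmatrix}\begin{bmatrix}V^*\\V_\perp^*\end{bmatrix},\qquad
B=[\widehat U\ \widehat U_\perp]\begin{bmatrix}\widehat\Sigma_1&0\\0&\widehat\Sigma_2\end{bmatrix}\begin{bmatrix}\widehat V^*\\\widehat V_\perp^*\end{bmatrix}.$$
Here $\Sigma_1$ and $\widehat\Sigma_1$ hold the $r$ largest singular values, with ties broken arbitrarily. We study the Schatten-$q$ error of $\widehat A=\widehat U\widehat\Sigma_1\widehat V^*$. Put $A_{\max(r)}=U\Sigma_1V^*$ and $A_{-\max(r)}=A-A_{\max(r)}$, and use the same notation for other matrices.

For real $A$ of rank $r$, Luo, Han and Zhang [LHZ21, Theorem 1] proved
$$\|\widehat A-A\|_q\le c_q\|Z_{\max(r)}\|_q,\qquad c_q=\begin{cases}(2^q+1)^{1/q},&1\le q\le2,\\ \sqrt5,&2\le q<\infty,\\ 2,&q=\infty.\end{cases}\tag{1}$$
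They showed that no constant below $(2^q+1)^{1/q}$ is possible. They asked for the best constant when $2<q<\infty$, for an analogue of (1) when $\Sigma_2\ne0$, and for a complex version.

Two bounds for general $A$ are immediate. The triangle inequality and the Eckart–Young–Mirsky theorem give
$$\|\widehat A-A\|_q\le\|A_{-\max(r)}\|_q+2\|Z\|_q ;\tag{2}$$
see [DI19] for related gap-free estimates. Treating the tail of $A$ as noise in (1) gives
$$\|\widehat A-A\|_q\le(1+c_q)\|A_{-\max(r)}\|_q+c_q\|Z_{\max(r)}\|_q .\tag{3}$$
Bound (2) settles the case $q=\infty$, but for finite $q$ it involves the whole spectrum of $Z$. Bound (3) does not approach the best rank-$r$ error as $Z\to0$.

More is known in the Frobenius norm. Achlioptas and McSherry [AM07] obtained a bound that grows with $\|A_{\max(r)}\|_F$. Du, Wang and Singh [DWS17] removed this dependence for positive semidefinite $A$ and small noise. The least-squares argument of reduced-rank regression [BSW11, Gir11] yields $\|\widehat A-A\|_F\le\|A_{-\max(r)}\|_F+2\|Z_{\max(2r)}\|_F$. The related difference $\widehat A-A_{\max(r)}$ is studied in [LW20, VCR21, TVV25], with spectral or Frobenius bounds that depend on a spectral gap.

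To state our result, define for real $s\ge r$
$$\|Z\|_{q,s}^q=\sum_{i\le\lfloor s\rfloor}\sigma_i^q(Z)+(s-\lfloor s\rfloor)\,\sigma_{\lfloor s\rfloor+1}^q(Z),$$
so that $\|Z\|_{q,s}\le\min\{\|Z\|_q,\ (s/r)^{1/q}\|Z_{\max(r)}\|_q\}$. Set
$$\kappa=1+\frac4{\sqrt3},\qquad C_q^q=\begin{cases}\kappa^{3-2q}(1+2\sqrt2)^{2q-2},&1\le q\le3/2,\\ 2^q+1,&q\ge3/2.\end{cases}$$

**Theorem 1.** *Let $A$ and $Z$ be arbitrary, $1\le q<\infty$, and $s=r(C_q/2)^q$. Then*
$$\|\widehat A-A\|_q\le\|A_{-\max(r)}\|_q+2\|Z\|_{q,s}\le\|A_{-\max(r)}\|_q+C_q\|Z_{\max(r)}\|_q .\tag{4}$$
*Every unitarily invariant norm satisfies*
$$|||\widehat A-A|||\le|||A_{-\max(r)}|||+\kappa\,|||Z_{\max(r)}||| .\tag{5}$$
*For $1\le q\le2$ we also have*
$$\|\widehat A-A\|_q\le2^{1/q-1/2}\|A_{-\max(r)}\|_q+(2^q+1)^{1/q}\|Z_{\max(r)}\|_q .\tag{6}$$

When $A$ has rank $r$, Theorem 1 recovers (1) for $q\le2$ and strictly improves it for $2<q<\infty$. For general $A$, bound (4) avoids the defects of both (2) and (3). In the Frobenius norm it lowers the truncation level $2r$ of the least-squares bound to $5r/4$.

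The constant $C_q$ is optimal for $q=1$ and for all $q\ge3/2$, so $\kappa$ is optimal in (5). Some restriction on $q$ is necessary: for $q$ close to $1$, $C_q$ cannot be replaced by $(2^q+1)^{1/q}$. For $1<q<3/2$ we determine the best constant only up to a factor $1.104$.

Section 2 proves Theorem 1, and Section 3 gives the lower bounds. Section 4 treats the projection error, and Section 5 lists what remains open.

### 1.1 Notation and Preliminaries

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The sequence $\sigma(X)$ lists the singular values of $X$ in nonincreasing order, padded with zeros. We set $\|X\|_q=\|\sigma(X)\|_q$, $\|X\|=\sigma_1(X)$ and $P_U=UU^*$. Operations on sequences are entrywise. For nonnegative sequences, $x\prec_w y$ means that for every $k$, the sum of the $k$ largest entries of $x$ is at most the corresponding sum for $y$.

We use the following standard facts; see [Bha97] for the first three.

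- **(F1)** $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. Multiplication by an orthogonal projection increases no singular value. The eigenvalues of a Hermitian matrix interlace those of a positive rank-one update.
- **(F2)** (Mirsky) $|\sigma(X+Y)-\sigma(X)|\prec_w\sigma(Y)$. In particular, $\sigma(X+Y)\prec_w\sigma(X)+\sigma(Y)$.
- **(F3)** If $x\prec_w y$, then $\Phi(x)\le\Phi(y)$ for every symmetric gauge function $\Phi$. Hence $x^2\prec_w y^2$ implies $\|x\|_q\le\|y\|_q$ for $q\ge2$.
- **(F4)** For $X,Y\succeq0$ and $0<\theta\le1$,
$$\operatorname{tr}(X+Y)^\theta\le\operatorname{tr}X^\theta+\operatorname{tr}Y^\theta\le2^{1-\theta}\operatorname{tr}(X+Y)^\theta.$$
The first inequality is McCarthy's [McC67], and the second is concavity of $X\mapsto\operatorname{tr}X^\theta$.

Throughout the paper,
$$E=\widehat A-A,\quad T=A_{-\max(r)},\quad R=B-\widehat A,\qquad e=\sigma(E),\quad t=\sigma(T),\quad z=\sigma(Z),\quad d=e-t .$$
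Note that $E=Z-R$, $\widehat U^*R=0$ and $R\widehat V=0$.

## 2 Proof of Theorem 1

The main step is Theorem 2, which compares the singular values of the error with those of the tail when $\|Z\|\le1$. We deduce Theorem 1 from it by clipping the singular values of $Z$. The proof of Theorem 2 is deferred to Section 2.1.

**Theorem 2 (Excess singular values).** *Suppose $\|Z\|\le1$. Then*

1. $\sum_i d_i\le\kappa r$;
2. $\sum_i d_i^q\le(2^q+1)r$ *for $3/2\le q\le2$;*
3. $e^2\prec_w(t+\delta)^2$, *where $\delta_i=2$ for $i\le r$, $\delta_i=1$ for $r<i\le2r$, and $\delta_i=0$ otherwise.*

We also need an elementary lemma. Its last part uses the decomposition $E=P_{\widehat U}Z-P_{\widehat U_\perp}A$ from [LHZ21].

**Lemma 1.** *The following hold for arbitrary $A$ and $Z$.*

*(a) $d\ge0$ and $d\prec_w2z$.*

*(b) If $L$ and $\Pi$ are orthogonal projections with $L\widehat U=\widehat U$ and $\Pi\widehat V=\widehat V$, then $\widehat U\widehat\Sigma_1\widehat V^*$ is a rank-$r$ truncated SVD of $LB\Pi$.*

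*(c) Let $L$ project onto the span of the columns of $U$ and $\widehat U$. Then $(I-L)E=-(I-L)T$ and $\operatorname{rank}(LE)\le2r$. Moreover, there is a nonnegative sequence $d'\prec_w2z$ such that*
$$\sigma_i(LE)\le\sigma_i(LT)+d'_i,\qquad\sigma_{r+i}(LE)\le z_i\qquad(1\le i\le r).$$

*Proof.* (a) Since $A=\widehat A-E$, (F1) gives $t_i\le e_i$. For the majorization, apply (F2) to both brackets in
$$d_i=[\sigma_i(E)-\sigma_i(R)]+[\sigma_{r+i}(B)-\sigma_{r+i}(A)].$$

(b) We have $LB\Pi=\widehat A+LR\Pi$. The second term has norm at most $\sigma_r(B)$. It is annihilated by $\widehat U^*$ on the left and by $\widehat V$ on the right.

(c) The first two claims follow from the definition of $L$. Since $LA=A_{\max(r)}+LT$, we have $\sigma_{r+i}(LA)\le\sigma_i(LT)$. By (b), we may apply (a) to the pair $(LA,LZ)$, and this produces $d'$. Finally, $LE=P_{\widehat U}Z-(L-P_{\widehat U})A$, and the last term has rank at most $r$. ∎

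*Proof of Theorem 1.* We split $Z$ as in the usual variational formula for Ky Fan norms [Bha97, Section IV.2]. Fix $\lambda>0$ and write $Z=Z^\lambda+Y$, where $\|Z^\lambda\|\le\lambda$ and $\sigma(Y)=y:=(z-\lambda)_+$.

The pair $(A+Y,Z^\lambda)$ has the same observation $B$ and the same estimator $\widehat A$. Denote its sequences by $e^\lambda,t^\lambda,d^\lambda$. By (F2) and Lemma 1(a),
$$|e-e^\lambda|\prec_w y,\qquad|t-t^\lambda|\prec_w y,\qquad0\le d^\lambda_i\le2\lambda .\tag{7}$$
Put $\Delta_i=(2\lambda+2y_i)^q-(2\lambda)^q=2^q(z_i^q-\lambda^q)_+$. We claim that
$$\|E\|_q\le\|T\|_q+\Big(C_q^q\,r\lambda^q+\sum_i\Delta_i\Big)^{1/q}.\tag{8}$$
Since $C_q^qr=2^qs$, letting $\lambda\downarrow z_{\lfloor s\rfloor+1}$ in (8) gives (4).

*Case $1\le q\le2$.* Theorem 2 and scaling give $\|d^\lambda\|_q^q\le C_q^qr\lambda^q$. For $1<q<3/2$, this uses Hölder's inequality between the exponents $1$ and $3/2$.

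Let $u$ be the nonincreasing rearrangement of $d^\lambda$. By (7), $d\prec_w u+2y$. Since $u_i\le2\lambda$, convexity gives $(u_i+2y_i)^q\le u_i^q+\Delta_i$. Thus $\|d\|_q$ is at most the last term of (8), and (8) follows. Passing to the limit in $\lambda$ also gives the stronger statement
$$\Big(\sum_i\big(\sigma_i(\widehat A-A)-\sigma_{r+i}(A)\big)^q\Big)^{1/q}\le2\|Z\|_{q,s}\qquad(1\le q\le2).\tag{9}$$

*Case $q\ge2$.* Define the nonincreasing sequence $\rho_i=(\lambda^2\delta_i^2+4\lambda y_i+y_i^2)^{1/2}$. It satisfies $\lambda\delta_i+y_i\le\rho_i\le2\lambda+y_i$. By Theorem 2(3) and (7), for every $k$,
$$\sum_{i\le k}(e_i^\lambda+y_i)^2\le\sum_{i\le k}\big[(t_i^\lambda+\lambda\delta_i)^2+2(t_i^\lambda+2\lambda)y_i+y_i^2\big]\le\sum_{i\le k}(t_i^\lambda+\rho_i)^2 .$$
Hence, by (7) and (F3),
$$\|e\|_q\le\|e^\lambda+y\|_q\le\|t^\lambda+\rho\|_q\le\|t+y+\rho\|_q\le\|t\|_q+\|y+\rho\|_q .$$
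The upper bound on $\rho_i$ gives $(y_i+\rho_i)^2\le(\lambda\delta_i)^2+(2\lambda+2y_i)^2-(2\lambda)^2$. Since $\delta_i\le2$ and $x\mapsto x^{q/2}$ is convex, it follows that $(y_i+\rho_i)^q\le(\lambda\delta_i)^q+\Delta_i$. Summing over $i$ proves (8).

*Proof of (5).* By (9) with $q=1$, we have $\sum_id_i\le\kappa\sum_{i\le r}z_i$. Together with $d\prec_w2z$, this gives $d\prec_w\kappa\,\sigma(Z_{\max(r)})$. Now apply (F3) and the triangle inequality to $e=t+d$.

*Proof of (6).* Lemma 1(c) gives $\|LE\|_q\le\|LT\|_q+(2^q+1)^{1/q}\|Z_{\max(r)}\|_q$. By (F4) with $\theta=q/2$,
$$\|E\|_q^q\le\|LE\|_q^q+\|(I-L)T\|_q^q,\qquad\|LT\|_q^q+\|(I-L)T\|_q^q\le2^{1-q/2}\|T\|_q^q .$$
Minkowski's inequality in $\mathbb R^2$ combines these three bounds into (6). ∎

If $T=0$, Lemma 1(c) alone yields the constant $(2^q+1)^{1/q}$ for every $q$. Theorem 2 is what allows a nonzero tail to enter with coefficient one.

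### 2.1 Proof of Theorem 2

We prove part 3 by compressing twice. For parts 1 and 2, we pass from $-E$ to $A$ by $r$ rank-one updates and solve a scalar moment problem for each update.

*Proof of Theorem 2(3).* We must show that $\sum_{i\le k}e_i^2\le\sum_{i\le k}(t_i+\delta_i)^2$ for all $k\le m\wedge n$. For $k\le r$ this follows from Lemma 1(a).

Let $k>r$. With $L$ as in Lemma 1(c), we have $E^*E=(LE)^*LE+T^*(I-L)T$. Therefore
$$\begin{aligned}\sum_{i\le k}e_i^2&\le\sum_{i\le r}(\sigma_i(LT)+2)^2+\sum_{r<i\le k}\delta_i^2+\|(I-L)T\|_F^2\\&\le\sum_{i\ge1}t_i^2+4\sum_{i\le r}t_i+\sum_{i\le k}\delta_i^2 .\end{aligned}\tag{10}$$

Now let $\Pi$ project onto the span of the columns of $\widehat V$ and $k$ leading right singular vectors of $E$. By Lemma 1(b), inequality (10) applies to the pair $(A\Pi,Z\Pi)$. Its error matrix $E\Pi$ has the same $k$ largest singular values as $E$. Also $\sigma_{r+i}(A\Pi)\le t_i$, and $\sigma_{r+i}(A\Pi)=0$ for $i>k$ because $\operatorname{rank}\Pi\le k+r$. So $\sum_{i\ge1}t_i^2$ in (10) may be replaced by $\sum_{i\le k}t_i^2$, which proves the claim. ∎

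For $b\ge0$, let $\mathcal X_b$ be the set of compactly supported measurable functions $\xi:\mathbb R\to[0,1]$ such that
$$\int\xi=b,\qquad\int x(x-b)\,\xi(x)\,dx\le b-\frac{b^3}6 .\tag{11}$$
The indicator of $[-1,b-1]$ satisfies (11) with equality. For $x>0$ put
$$\nu_\xi(x)=1-\xi(x)+\xi(-x)\ge0,\qquad N_X(x)=\#\{i:\sigma_i(X)>x\}.$$
The next lemma uses the spectral shift function of Lifshits and Krein [Kre53] in its elementary matrix form.

**Lemma 2.** *Let $u,v$ be unit vectors with $\|Fv\|\le1$ and $\|F^*u\|\le1$, and let $b\ge0$. Then there is $\xi\in\mathcal X_b$ such that*
$$N_{F+buv^*}(x)-N_F(x)=\xi(x)-\xi(-x)\quad\text{for almost every }x>0.$$

*Proof.* For Hermitian $H$, let $n_H(x)$ count the eigenvalues above $x$. For a unit vector $\phi$, interlacing shows that $\xi_H=n_{H+b\phi\phi^*}-n_H$ takes values in $\{0,1\}$. For every polynomial $f$,
$$\int f'\xi_H=\operatorname{tr}f(H+b\phi\phi^*)-\operatorname{tr}f(H).$$
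With $M_j=\phi^*H^j\phi$, the choices $f=x,\ x^2/2,\ x^3/3$ give
$$\int\xi_H=b,\qquad\int x\,\xi_H=bM_1+\frac{b^2}2,\qquad\int x^2\xi_H=bM_2+b^2M_1+\frac{b^3}3 .$$
Thus $\xi_H\in\mathcal X_b$ whenever $\|H\phi\|\le1$.

Now set
$$\mathcal H(X)=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\quad\phi_\pm=\frac1{\sqrt2}\begin{bmatrix}u\\\pm v\end{bmatrix},\quad H_1=\mathcal H(F),\quad H_2=H_1-b\phi_-\phi_-^* .$$
We have $H_2\phi_+=H_1\phi_+$, and this vector has norm at most $1$. Taking $\phi=\phi_+$, we conclude that $\xi=(\xi_{H_1}+\xi_{H_2})/2$ lies in $\mathcal X_b$.

With $J=\operatorname{diag}(I_m,-I_n)$, we have $H_1+b\phi_+\phi_+^*=-JH_2J$ and $H_2+b\phi_+\phi_+^*=\mathcal H(F+buv^*)$. Hence
$$2\xi=(n_{-H_2}-n_{H_2})+(n_{\mathcal H(F+buv^*)}-n_{\mathcal H(F)}).$$
Outside a finite set, the first bracket is an even function and the second is odd. The second equals $N_{F+buv^*}-N_F$ on $(0,\infty)$. Taking odd parts finishes the proof. ∎

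**Lemma 3.** *Every $\xi\in\mathcal X_b$ satisfies $\int_0^{b+1}\nu_\xi\le\kappa$.*

*Proof.* The case $b=0$ is trivial, so let $b>0$. Put $\ell=\int_{-\infty}^0\xi$ and $\ell_+=\int_{b+1}^\infty\xi$. The integral in question is at most $1+2\ell+\ell_+$.

The inequality in (11) can be written as $\int x(x-b)(\xi-\mathbf 1_{[0,b]})\le b$, and this integrand is nonnegative. Also $\int_0^b(1-\xi)\ge\ell$. A density bounded by $1$ costs least when it is placed where $|x(x-b)|$ is smallest. Therefore
$$b\ge\int_0^\ell x(x+b)\,dx+2\int_0^{\ell/2}x(b-x)\,dx+b\ell_+\ge\frac34b\ell^2+b\ell_+ .$$
It follows that $\ell\le2/\sqrt3$ and $1+2\ell+\ell_+\le2+2\ell-\frac34\ell^2$. The last expression increases on $[0,2/\sqrt3]$ and equals $\kappa$ at the right endpoint. ∎

For part 2 we integrate $\nu_\xi$ against a weight built from a modification of $x^{q-1}$.

**Lemma 4.** *Let $3/2\le q\le2$ and $p=q-1$. There exist $\mu\in[2/5,3/7]$ and a continuous nondecreasing function $g$ on $[0,2]$ with the following properties.*

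- *(G1) $g(x)=x^p$ on $[0,1]$.*
- *(G2) On $[1,2]$, $g$ is smooth, $g(x)\ge\sqrt x$, $g'(x)\le\mu(5-2x)$ and $1+g(x)\ge2\mu(1+x)$.*
- *(G3) $\psi(x):=\int_0^xg\ge x^q/q$ on $[0,2]$, with equality at $x=1$ and $x=2$.*

*Proof.* Let $\gamma(x)=(-3x^2+15x-5)/7$. Then $\gamma(1)=1$, $\gamma(2)=13/7$, $\gamma'(x)=\frac37(5-2x)$ and $\int_1^2\gamma=\int_1^2x\,dx$.

Property (G2) holds for $\sqrt x$ with $\mu=2/5$, and for $\gamma$ with $\mu=3/7$. Indeed, $\gamma(x)\ge1+\frac67(x-1)\ge\sqrt x$ on $[1,2]$, and by convexity the other inequalities need only be checked at $x=1$ and $x=2$.

Define $g$ by (G1) on $[0,1]$. On $[1,2]$ set
$$g(x)=(1-\theta)\sqrt x+\theta\gamma(x),\qquad\theta=\frac{\int_1^2(x^p-\sqrt x)\,dx}{\int_1^2(x-\sqrt x)\,dx}\in[0,1].$$
Then (G2) holds with $\mu=\frac25(1-\theta)+\frac37\theta$. The function $f(x)=g(x)-x^p$ satisfies $f(1)=0$ and $\int_1^2f=0$.

On $[1,2]$ we have $x^p-\sqrt x\ge(p-\frac12)\sqrt x\log x\ge(p-\frac12)(x-\sqrt x)$. Hence $\theta\ge p-\frac12\ge x^{p-1/2}-1$. Since $p(1-p)\le\frac14$,
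$$f''(x)\le\tfrac14x^{-3/2}\big(x^{p-1/2}-1+\theta\big)-\tfrac67\theta\le\tfrac12\theta-\tfrac67\theta\le0 .$$
So $f$ is concave on $[1,2]$, and it is first nonnegative and then nonpositive. Thus $\int_1^xf\ge0$, which gives (G3). ∎

With this $g$, define for $b\ge0$
$$w_b(x)=\begin{cases}g(x),&0\le x\le2,\\ g\big(2\wedge(b+1-x)_+\big),&x>2,\end{cases}$$
and extend $w_b$ to an odd function on $\mathbb R$. For each $x\ge0$, $w_b(x)$ is nonnegative and nondecreasing in $b$.

**Lemma 5.** *(a) If $0\le x_1\le x_2\le b+1$ and $x_2-x_1\le2$, then $\int_{x_1}^{x_2}w_b\ge(x_2-x_1)^q/q$.*

*(b) Every $\xi\in\mathcal X_b$ satisfies $\int_0^\infty w_b\,\nu_\xi\le(2^q+1)/q$.*

*Proof.* (a) By (G3), it suffices to bound the integral below by $\psi(x_2-x_1)$. If $x_2\le2$, this follows from convexity of $\psi$.

For $x\in[x_1,x_2]$ with $x>2$, we have $w_b(x)\ge g(x_2-x)$. This settles the case $x_1\ge2$. If $x_1<2<x_2$, it shows that the integral is at least $\psi(2)-\psi(x_1)+\psi(x_2-2)$. Since $x_2-2\le x_1$, convexity gives $\psi(2)-\psi(x_1)\ge\psi(x_2-x_1)-\psi(x_2-2)$, as required.

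(b) Write $w=w_b$. Then
$$\int_0^\infty w\,\nu_\xi=\int_0^\infty w-\int_{\mathbb R}w\,\xi .\tag{12}$$
Following the classical method for Markov moment problems [KS66], we compare $w$ with a polynomial that crosses it at prescribed points. Let $h(x)=\beta+\alpha x(b-x)$ with $\alpha\ge0$. By (11), $\int h\xi\ge\int_{-1}^{b-1}h$. If $w\le h$ on an interval $I$ and $w\ge h$ off $I$, almost everywhere, it follows that
$$\int w\,\xi\ge\int_I(w-h)+\int_{-1}^{b-1}h .\tag{13}$$
We will use two consequences of (G1) and (G2):
$$w(x)\ge x\quad(0\le x\le1),\qquad w(x)\le1+3\mu(x-1)\quad(x\ge1).\tag{14}$$

*Case $b<1$.* Take $h(x)=x(b-x)/(1+b)$. Then $h\le w$ on $[0,\infty)$. The function $-h(-x)=x(x+b)/(1+b)$ is at most $x$ on $[0,1]$, and at least $1+\frac32(x-1)$ on $[1,\infty)$. Since $3\mu<\frac32$, (14) shows that (13) applies with $I=[-1,0]$. Hence
$$\int w\xi\ge-\psi(1)-\int_{b-1}^0h\ge-\psi(1),$$
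and (12) is at most $\psi(2)+\psi(1)=(2^q+1)/q$.

*Case $b\ge1$.* Put $a=b-1$, $\eta=g(a\wedge2)$, $\alpha=(1+\eta)/(2b)$, and
$$h(x)=\eta-\alpha(x-1)(x-a)=-1+\alpha(x+1)(b+1-x).$$
By (G1) and (G2), $\alpha\ge\mu$ if $b\le3$, and $\alpha b\ge3\mu$ if $b\ge3$.

We claim that (13) applies with $I=[-1,a]$. Granting this, (12) is at most $\int_a^{b+1}w+\psi(1)$. The definition of $w$ gives $\int_a^{b+1}w=\psi(2)$, both for $a\le2$ and for $a\ge2$, and (b) follows. It remains to check the sign of $w-h$ in five regions.

**(i) $0<x\le1$.** Suppose first that $a\le1$, and let $M=x\vee a$. For $x\ne a$,
$$w(x)-h(x)=(x-a)\Big[\frac{x^p-a^p}{x-a}-\alpha(1-x)\Big].$$
The quotient is at least $pM^{p-1}\ge\frac12M^{p-1}$. On the other hand,
$$2\alpha(1-x)=\frac{(1+a^p)(1-x)}{1+a}\le\frac{1+M^p}{1+M}\le M^{p-1}.$$
So the bracket is nonnegative, as required.

Suppose next that $a\ge1$. Since $x^p\le\sqrt x$, it suffices to show $h(x)\ge\sqrt x$. The value $h(x)$ increases with $\eta$, so we may lower $\eta$ to $\sqrt{a\wedge2}$, with $\alpha$ changed accordingly. If $a\le2$, then $\alpha\le\frac12$ and $(1-x)(\sqrt a+\sqrt x)\le\sqrt2+\frac12<2$. Thus
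$$h(x)-\sqrt x=(a-x)\Big[\frac1{\sqrt a+\sqrt x}-\alpha(1-x)\Big]\ge0 .$$
If $a\ge2$, the arithmetic–geometric mean inequality gives
$$h(x)\ge-1+\alpha b(x+1)=\tfrac12\big[(\sqrt2+1)x+\sqrt2-1\big]\ge\sqrt x .$$

**(ii) $1\le x\le2\vee a$.** Here $w(x)-h(x)=[g(x\wedge2)-g(a\wedge2)]+\alpha(x-1)(x-a)$. Both terms are nonpositive for $x\le a$ and nonnegative for $x\ge a$.

**(iii) $2\vee a<x\le b+1$.** Put $y=b+1-x$. It suffices to show
$$-1+\alpha y(b+2-y)\le g(y)\qquad(0\le y\le a\wedge2).\tag{15}$$
First let $y\ge1$. For $b\ge3$ the left side is nonincreasing in $b$, so we may assume $a\le2$. The left side then equals $g(a)-\alpha(b-y)(2-y)$. By (G2),
$$g(a)-g(y)\le\mu(a-y)(5-a-y)\le\alpha(b-y)(2-y).$$
The last step uses $\mu\le\alpha$ and the identity
$$(b-y)(2-y)-(a-y)(5-a-y)=(2-a)(1-a+y)\ge0 .$$

Now let $y\le1$. We have $\alpha(b+1)\le2$. For $a\ge1$ this is (15) at $y=1$, and for $a\le1$ it follows from $\alpha\le1/b$. Moreover,
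$$(1+y)(b+1)-2y(b+2-y)=(1-y)(b+1-2y)\ge0 .$$
So the left side of (15) is at most $y$, and $y\le g(y)$.

**(iv) $x>b+1$.** Here $h(x)<0=w(x)$.

**(v) The negative axis.** For $x\ge0$ let $\bar h(x)=-h(-x)=1+\alpha(x-1)(x+b+1)$. We need $\bar h\le w$ on $[0,1]$ and $\bar h\ge w$ on $[1,\infty)$.

The function $\bar h$ is convex and $\bar h(1)=1$. Also $\bar h(0)\le0$, by (i) if $a>0$ and directly if $a=0$. Hence $\bar h(x)\le x$ on $[0,1]$. For $x\ge1$,
$$\bar h(x)\ge1+\alpha(b+2)(x-1)\ge1+3\mu(x-1).$$
Both requirements now follow from (14). ∎

*Proof of Theorem 2(1) and 2(2).* Write $\widehat A=\sum_{j\le r}b_j\widehat u_j\widehat v_j^*$ with $b_j=\sigma_j(B)$, and let $\tau=b_r$. Put $F_0=R-Z=-E$ and $F_j=F_{j-1}+b_j\widehat u_j\widehat v_j^*$, so that $F_r=A$. By orthogonality,
$$F_{j-1}\widehat v_j=-Z\widehat v_j,\qquad F_{j-1}^*\widehat u_j=-Z^*\widehat u_j .$$
Lemma 2 therefore supplies a function $\xi_j\in\mathcal X_{b_j}$ for each step. Since $N_T\ge N_A-r$, for almost every $x>0$ we have
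$$\sum_i\mathbf 1_{[t_i,e_i)}(x)=N_E(x)-N_T(x)\le r+N_{F_0}(x)-N_{F_r}(x)=\sum_{j=1}^r\nu_{\xi_j}(x).\tag{16}$$

Each interval $[t_i,e_i)$ has length at most $2$. It lies in $[0,\tau+1]$, because $\|E\|\le\|R\|+1$. Integrating (16) over $[0,\tau+1]$ and applying Lemma 3 with $b_j\ge\tau$ proves part 1. For part 2, Lemma 5 and (16) give
$$\frac1q\sum_id_i^q\le\sum_i\int_{t_i}^{e_i}w_\tau\le\sum_j\int_0^\infty w_\tau\nu_{\xi_j}\le\sum_j\int_0^\infty w_{b_j}\nu_{\xi_j}\le\frac{(2^q+1)r}q .\qquad∎$$

## 3 Lower Bounds

The first part of the next theorem is essentially [LHZ21, Theorem 3]. The second part shows that a nonzero tail makes a larger constant necessary when $q$ is near $1$.

**Theorem 3.** *Let $m\wedge n\ge3r$. Suppose that*
$$\|\widehat A-A\|_q\le K\|A_{-\max(r)}\|_q+C\|Z_{\max(r)}\|_q$$
*holds for all real $m$-by-$n$ matrices $A$ and $Z$.*

*(a) We have $K\ge1$ and $C\ge(2^q+1)^{1/q}$.*

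*(b) If $K=1$ and $q=1$, then $C\ge\kappa$. Moreover, there is an absolute constant $q_0>1$ such that $K=1$ forces $C>(2^q+1)^{1/q}$ whenever $1\le q<q_0$.*

*Proof.* All matrices below are padded with zeros to size $m$-by-$n$.

(a) Taking $Z=0$ gives $K\ge1$. As in [LHZ21], let $A=\operatorname{diag}(2I_r,0)$ and $Z=\operatorname{diag}(-(1+\epsilon)I_r,I_r)$ with $0<\epsilon<1$. Then $E=\operatorname{diag}(-2I_r,I_r)$ and $T=0$. Let $\epsilon\downarrow0$.

(b) Let $0<c<1$, $\zeta=\sqrt{1-c^2}$, $b\ge2$ and $0<\epsilon<1$. For $r=1$ take
$$A=\begin{bmatrix}b-c&-\zeta&0\\-\zeta&0&0\\0&0&b+1-\epsilon\end{bmatrix},\qquad Z=\begin{bmatrix}c&\zeta&0\\\zeta&-c&0\\0&0&-1\end{bmatrix}.\tag{17}$$
For general $r$, take Kronecker products with $I_r$. This multiplies every norm in the inequality by $r^{1/q}$.

The matrix $Z$ is orthogonal and $B=\operatorname{diag}(b,-c,b-\epsilon)$, so $\widehat A=\operatorname{diag}(b,0,0)$. By the Eckart–Young–Mirsky theorem, $\|T\|_1$ is at most the nuclear norm of the leading $2$-by-$2$ block of $A$. Thus
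$$\|E\|_1=b+1-\epsilon+\sqrt{c^2+4\zeta^2},\qquad\|T\|_1\le\sqrt{(b-c)^2+4\zeta^2}.\tag{18}$$
Letting $\epsilon\to0$ and $b\to\infty$ gives $C\ge1+c+\sqrt{4-3c^2}$. At $c=1/\sqrt3$ this equals $\kappa$.

Finally, since $\kappa>3$, we can fix parameters with $\|E\|_1-\|T\|_1>3$. Continuity in $q$ gives $q_0$. ∎

Hence $C_q$ is optimal for $q=1$ and for $q\ge3/2$. For these $q$, the truncation level $s$ in (4) is also optimal, because a smaller level would yield a smaller constant.

On $[1,3/2]$, the derivative of $\log(C_q^q/(2^q+1))$ is at most $2\log\frac{1+2\sqrt2}{\kappa}-\frac23\log2<0$. So in this range $C_q$ exceeds the optimal constant by a factor of at most $\kappa/3<1.104$.

## 4 Projection Error Bounds

For $A$ of rank $r$ and every $q\ge1$, [LHZ21, Theorem 2] states that $\|P_{\widehat U_\perp}A\|_q\le2\|Z_{\max(r)}\|_q$. We determine when this extends to arbitrary $A$.

**Theorem 4.** *For $2\le q\le\infty$ and all $A$ and $Z$,*
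$$\max\big\{\|P_{\widehat U_\perp}A\|_q,\ \|AP_{\widehat V_\perp}\|_q\big\}\le\|A_{-\max(r)}\|_q+2\|Z_{\max(r)}\|_q .$$
*For each $1\le q<2$ and $m\wedge n\ge3r$, the inequality fails for some $A$ and $Z$.*

*Proof.* By symmetry, it suffices to treat $G=P_{\widehat U_\perp}E=-P_{\widehat U_\perp}A$. Let $\delta'_i=2$ for $i\le r$ and $\delta'_i=0$ otherwise.

Assume first that $\|Z\|\le1$. Then $\sigma_i(G)\le e_i\le t_i+2$. With $L$ as in Lemma 1(c), we have $(I-L)G=-(I-L)T$, and $LG=(L-P_{\widehat U})LE$ has rank at most $r$. So (10) holds with $(\sigma(G),\delta')$ in place of $(e,\delta)$. Choosing $\Pi$ from $\widehat V$ and the leading right singular vectors of $G$ gives $\sigma(G)^2\prec_w(t+\delta')^2$.

For general $Z$, clipping changes $G$ by $P_{\widehat U_\perp}Y$, whose singular values are at most $y$. The case $q\ge2$ in the proof of Theorem 1 therefore applies with $\delta'$ in place of $\delta$. It gives
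$$\|G\|_q\le\|T\|_q+\Big(2^qr\lambda^q+\sum_i\Delta_i\Big)^{1/q}.$$
Let $\lambda\downarrow z_{r+1}$. The case $q=\infty$ follows by taking a limit in $q$.

For $q<2$, use (17) with $b=2$ and $\epsilon=\zeta^2$, and let $\zeta\to0$. The nonzero singular values of $G$ are $3-\zeta^2$ and $\zeta$, so
$$\|G\|_q=3+\frac{\zeta^q}{q\,3^{q-1}}+o(\zeta^q).$$
By (18), $\|T\|_q+2\|Z_{\max(1)}\|_q\le3+O(\zeta^2)$. The inequality therefore fails for small $\zeta$. Kronecker products with $I_r$ give general $r$. ∎

## 5 Discussions

The exact constant in (4) remains open for $1<q<3/2$. Theorem 3 shows that it is not $(2^q+1)^{1/q}$ throughout this range.

Our route through the sequence $d$ cannot give that constant much below $q=3/2$. In (17), as $b\to\infty$ and $\epsilon\to0$, the nonzero entries of $d$ tend to $1+c$ and $(\sqrt{4-3c^2}\pm c)/2$. For $c=0.9$ and $q=7/5$, the sum of their $q$-th powers exceeds $3.65$, whereas $2^q+1<3.64$. So Theorem 2(2) is false at $q=7/5$, although the norm inequality may still hold there with constant $(2^q+1)^{1/q}$.

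We also do not know whether the stronger inequality (9) holds for $2<q<\infty$.
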